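# Client Sampling Can Prevent Low-Rank plus Sparse Personalization from Converging, Even for Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSLR trains a low-rank global model and, along its trajectory, a sparse personalized component for each client. Its analysis gives convergence of the global iterates, but only averaged stationarity of the personalized ones. We show that, under partial participation, the second guarantee cannot be upgraded to the first.

For any sample size smaller than the number of clients, and any positive penalties and constant stepsizes, we construct non-convex quadratic losses in ten parameters whose average is convex. All gradients and local solves are exact. From explicit warm starts, with probability arbitrarily close to one, the global model converges with finite length to its unique optimum, while one client's sparse component switches forever between two disjoint supports. With full participation and a symmetric start, that component converges on the same instance. A deterministic quadratic example shows the same failure for round-robin participation with at least three cohorts.

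For that schedule, semialgebraic losses and small stepsizes, we also find the sharp threshold. If the global model converges to a point with Kurdyka–Łojasiewicz exponent below $2/3$, bounded personalized components converge. At exponent $2/3$ they need not.

## 1 Introduction

Personalized federated learning gives each client a model assembled from shared and private parts. The private part is often trained against the current global model while that model is still moving. Ditto (Li et al., 2021) works this way. So does FedSLR (Huang et al., 2023), which adds a sparse private component to a low-rank global knowledge representation (GKR).

The two parts of FedSLR have different guarantees. Under a Kurdyka–Łojasiewicz (KL) assumption, Theorem 2 of Huang et al. states that the GKR sequence converges. Their Theorem 3 bounds only an average of squared gradient mappings for the sparse component. Both theorems concern full participation, whereas their experiments sample 10 of 100 clients per round.

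One might expect routine KL arguments to close this gap. The client's objective converges, the auxiliary variables make the sampling noise vanish, and the support of an $\ell_1$-regularized iterate often stabilizes. We therefore ask:

> If the global model converges and every computation is exact, must a client's personalized model, or at least its support, settle down?

The answer is no, even for quadratic losses. Our contributions are as follows.

- **Uniform sampling.** For every $1\le m<M$, we give a quadratic instance on which sampling $m$ of $M$ clients makes a personalized component switch supports forever. This holds with high probability from explicit warm starts. Each support is held on a set of rounds of upper density one, so averaging the iterates does not help (Theorem 1).
- **Round-robin participation.** With at least three equal cohorts, the failure occurs deterministically on another quadratic instance. There the GKR spirals into its limit (Theorem 2).
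- **A sharp threshold.** For such round-robin schedules, semialgebraic losses and small stepsizes, convergence of the GKR passes to all bounded personalized components when its KL exponent is below $2/3$. This fails at $2/3$ (Theorem 3).

## 2 Related Work

**Federated primal-dual methods.** The global phase of FedSLR is a proximal version of FedDyn (Acar et al., 2021). Under partial participation, Wang et al. (2022) prove stationarity rates for the related FedADMM. Dai and Yan (2026) prove almost sure convergence of FedDyn when the average loss is strongly convex. These results concern the shared model, which also converges in our examples.

**KL analysis with errors.** Rates from KL exponents go back to Attouch and Bolte (2009) for proximal methods. Convergence survives perturbations that decay fast enough (Chill and Jendoubi, 2003; Qiu et al., 2024). The positive half of Theorem 3 adapts these techniques. The new part is the example that matches it.

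**Non-convergence and oscillation.** The closest example we know is due to Kong (2026). There a mini-batch method fails to converge on a flat interval where the sampled slopes are $\pm1$. We also use a flat segment, but our client computes exact gradients, and the sampling perturbations of the global update are absolutely summable.

Charles and Rush (2021) show that the server field of FedAvg can be non-conservative, with closed integral curves. Our spiral instead comes from the order of participation and converges to the true optimum. Gradient flows can spiral for convex KL functions (Daniilidis et al., 2022). They cannot spiral or oscillate for analytic or definable ones (Kurdyka et al., 2000; Ding, 2026; Do et al., 2026). Our examples show that these non-oscillation theorems do not carry over to partial participation.

**Nuclear norm degeneracy.** Zhou and So (2017) showed that error bounds for nuclear norm regularization can fail without strict complementarity. We use this known kind of degeneracy to slow the GKR down.

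## 3 Problem Setup

There are $M$ clients with $L$-smooth losses $f_i$ and average $f$. A model $w$ consists of matrix layers $W^l$.

**Global and personalized problems.** FedSLR seeks a stationary point $w^*$ of (P1) and, for each client, a solution of (P2):

$$\textbf{(P1)}\quad F=f+\mathcal R,\quad \mathcal R(w)=\lambda\sum_l\|W^l\|_*;\qquad \textbf{(P2)}\quad \phi_i(p)=f_i(w^*+p)+\mu\|p\|_1 .$$

**The algorithm.** In round $t$, a set $S_t$ of $m$ clients computes

$$w_{i,t+1}=\arg\min_w\Big\{f_i(w)-\langle\gamma_{i,t},w\rangle+\frac{\|w-w_t\|^2}{2\eta_g}\Big\},\qquad \gamma_{i,t+1}=\gamma_{i,t}+\frac{w_t-w_{i,t+1}}{\eta_g}.\tag{1}$$

The server sets

$$w_{t+1}=\operatorname{Prox}_{\eta_g\mathcal R}\Big(\frac1m\sum_{i\in S_t}w_{i,t+1}-\frac{\eta_g}M\sum_{i=1}^M\gamma_{i,t+1}\Big).\tag{2}$$

Each selected client obtains $p_{i,t+1}$ from $p_{i,t}$ by $K$ fusion steps

$$p\leftarrow\operatorname{Prox}_{\eta_l\mu\|\cdot\|_1}\big(p-\eta_l\nabla f_i(w_t+p)\big).\tag{3}$$

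Idle clients keep their variables. We initialize $\gamma_{i,0}=\nabla f_i(w_0)$ and $p_{i,0}=0$.

**Participation.** Under *uniform sampling*, the $S_t$ are independent uniform $m$-subsets. Under *round-robin participation*, the $M=nm$ clients form equal cohorts $C_0,\dots,C_{n-1}$, and $S_t=C_{t\bmod n}$.

**Remark 1.** This is Algorithm 2 of Huang et al. with exact gradients. That listing prints $\gamma/\eta_g$ in the aggregation, while their Algorithm 1 has $\eta_g\gamma$, which we follow. Multiplying $f_i,\gamma_i,\lambda,\mu$ by $\eta_g$ and dividing $\eta_l$ by $\eta_g$ reduces (1)–(3) to the case $\eta_g=1$, where the two listings agree. **We take $\eta_g=1$ from now on.**

## 4 Methodology

The model $w=(W^1,W^2,s_1,s_2)\in\mathbb R^{10}$ has two $2\times2$ layers and two scalar layers. Put

$$u_j=W^j_{11}-1,\qquad z_j=(W^j_{12}+W^j_{21})/\sqrt2,\qquad b_j=W^j_{22},\qquad r=\|z\|.$$

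Then $(u,z,b,s)$ are orthonormal coordinates for models with symmetric layers. Let $\sigma_1=1$, $\sigma_2=-1$, and $\sigma_i=0$ otherwise. For small $h>0$ and $0\le\epsilon\le h$, define

$$f(w)=\frac h2\|u\|^2+\frac h2(s_1+s_2)^2+h\,q(b)+\epsilon\int_0^r\min(x^2,1)\,dx-\lambda\operatorname{tr}(W^1+W^2),$$

$$f_i(w)=f(w)+\frac h2\langle z,Q_iz\rangle+\sigma_i\Big[h^2\langle z,s\rangle-(\mu+h)(s_1+s_2)+\lambda\operatorname{tr}(W^1+W^2)\Big].$$

We use two choices of $q$ and $Q_i$.

- **Instance U:** $q(b)=b_1^2+b_2^2$, $\epsilon=0$, and $Q_i=\sigma_i\operatorname{diag}(1,-1)$.
- **Instance R$_\epsilon$:** $q(b)=(b_1+b_2)^2$. Identify the $z$-plane with $\mathbb C$ and let $\omega=e^{2\pi\mathrm i/n}$. For $i\in C_k$, let $Q_i$ be the reflection $z\mapsto\omega^k\bar z$.

In both cases the $f_i$ average to the convex function $f$, and $L\le8h$. The losses are quadratic when $\epsilon=0$, and semialgebraic in general.

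**Phase I: a slowly converging low-rank model.** We have $\|W\|_*\ge\operatorname{tr}W$, with equality exactly for symmetric positive semidefinite $W$. Hence $F\ge0$, and its unique zero $w^*$ has $W^1=W^2=\operatorname{diag}(1,0)$ and $s=0$.

Let $\mathcal M$ be the set of models with $s=0$ and with both matrices symmetric, positive semidefinite and of rank one. On $\mathcal M$ near $w^*$, we have $b_j=z_j^2/(2(1+u_j))$. The quadratic penalty on $b$ therefore acts as a quartic penalty on $z$. The resulting gradient in $z$ is

$$g(z)=h(z_1^3,z_2^3)\ \text{ for U},\qquad g(z)=(hr^2+\epsilon r)z\ \text{ for R}_\epsilon .$$

The *warm start at $z$* is the point of $\mathcal M$ with that $z$ and with $u=0$. We write $r_0$ for its value of $r$.

**Phase II: a segment of sparse solutions.** Write $x=(x_1,x_2)$ for the $s$-part of $p$. Let

$$\Lambda=\{p:\ \text{the matrix part is }0,\ x\ge0,\ x_1+x_2=1\}.$$

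When the matrix part is zero, $\phi_1=\frac h2(x_1+x_2-1)^2-\frac h2+\mu(\|x\|_1-x_1-x_2)$. Near $\Lambda$, the derivatives of $f_1$ in the matrix entries are $O(h)$, hence smaller than $\mu$. So every point of $\Lambda$ is a local minimizer of (P2) for client 1.

The coupling $h^2\langle z,s\rangle$ tilts this segment in proportion to $z_1-z_2$. We will show that partial participation reverses the tilt infinitely often, and for long enough to move $p$ from one end to the other.

## 5 Theoretical Analysis

Fix $M,m$, any $\lambda,\mu,\eta_l>0$, and any $K\ge1$. Small parameters are chosen in the order $h$, $\epsilon$, $r_0$.

**Definition 1.** The sequence $p_{1,t}$ *switches forever* if its set of cluster points is $\Lambda$, and its support equals each of $\{s_1\}$ and $\{s_2\}$ in infinitely many rounds.

**Theorem 1 (Uniform sampling).** *Let $1\le m<M$, and take instance U with $h$ sufficiently small. Use a warm start with $z_1,z_2>0$, $0.9\le z_1/z_2\le1.1$, and $r_0$ sufficiently small. There is a constant $C$, independent of the start, such that with probability at least $1-Cr_0^2$:*

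1. *$w_t\in\mathcal M$ for all $t$, $\|w_t-w^*\|=\Theta(t^{-1/2})$, and $\sum_t\|w_{t+1}-w_t\|<\infty$.*
2. *$p_{1,t}$ switches forever.*
3. *Each of the two supports occurs on a set of rounds of upper density one. Both endpoints of $\Lambda$ are cluster points of the averages $T^{-1}\sum_{t<T}p_{1,t}$.*

*If instead $m=M$ and the start has $z_1=z_2$, then $p_{1,t}$ converges to the midpoint of $\Lambda$.*

**Theorem 2 (Round-robin participation).** *Let $n\ge3$, and take instance R$_\epsilon$ with $h>0$ and $\epsilon\ge0$ sufficiently small. From every warm start with $r_0>0$ sufficiently small:*

1. *$w_t\to w^*$ with finite length. The distance is $\Theta(t^{-1/2})$ if $\epsilon=0$, and $\Theta(t^{-1})$ if $\epsilon>0$.*
2. *The directions $(w_t-w^*)/\|w_t-w^*\|$ accumulate on an entire circle.*
3. *$p_{1,t}$ switches forever.*

**Remark 2.** The examples can meet all the assumptions that Huang et al. place on the losses. Multiply each $f_i$ by $\chi(w/R)$, where $\chi$ is a compactly supported semialgebraic $C^2$ function equal to one near zero. For large $R$, the new losses are semialgebraic and $O(h)$-smooth, with bounded gradients. The problems in (1) remain strongly convex, so the bounded trajectories above are unchanged. Their stepsize conditions $\eta_g\le1/(2L)$ and $\eta_l<2/(L+1)$ hold when $\eta_l<2$ and $h$ is small.

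**Remark 3.** Averaged stationarity does not detect the failure. A step of (3) lowers $f_1(w_t+p)+\mu\|p\|_1$ by at least $(1/\eta_l-L/2)\|p^+-p\|^2$. Replacing $w_t$ by $w_{t+1}$ changes this value by $O(\|w_{t+1}-w_t\|)$, which is summable. So in both examples the squared gradient mappings of client 1 are summable, and their average is $O(1/T)$.

We now determine how much regularity excludes this behavior. Say that $F$ has *KL exponent $\theta$* at $w^*$ if $(F(w)-F(w^*))^\theta\le C\operatorname{dist}(0,\partial F(w))$ for all nearby $w$ with $F(w)>F(w^*)$.

**Theorem 3 (Sharp threshold).** *Consider round-robin participation with $L$-smooth semialgebraic losses. Assume $\eta_l<2/L$ and $\eta_gL\le c_M$, where $c_M>0$ depends only on $M$. Suppose $w_t\to w^*$, and $F$ has KL exponent $\theta$ at $w^*$.*

1. *If $\theta<2/3$, every bounded sequence $(p_{i,t})_t$ has finite length and converges to a stationary point of (P2).*
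2. *For every $n\ge3$, this conclusion fails for $\theta=2/3$, even when $F$ is convex with a unique minimizer.*

**Remark 4.** A quadratic plus a convex polyhedral function has KL exponent $1/2$ (Li and Pong, 2018). In the setting of Theorem 3, there is therefore no quadratic counterexample with $\lambda=0$ or with only scalar layers. The low-rank penalty is essential to the quadratic case of Theorem 2.

## 6 Conclusion

Under partial participation, convergence of the low-rank model does not imply convergence of the sparse component, of its support, or of its running average. This holds for quadratic losses and exact computation. For round-robin schedules with at least three cohorts, the threshold is the KL exponent $2/3$.

These are worst-case asymptotic results. They use degenerate instances, non-convex client losses and warm starts. We have not determined the corresponding threshold for uniform sampling.

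---

**Organization of Appendix.** Appendix A collects the shared facts and lemmas. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Facts and key lemmas

We write $\Delta y_t=y_{t+1}-y_t$ and $g_t=g(z_t)$. Superscripts select components, as in $d^z$. The symbol $\mathbb E_t$ denotes expectation given the selections before round $t$. Unless stated otherwise, constants may depend on the fixed parameters and on $h$, but not on $\epsilon$ or $r_0$. In statements about $t\to\infty$, implied constants may also depend on the trajectory.

### A.1 Facts

Put $d_t=\Delta w_t$, $\delta_{i,t}=\Delta\gamma_{i,t}$, and $e_{i,t}=\nabla f_i(w_t)-\gamma_{i,t}$. Initially $e_i=0$.

**Fact 1 (Error form of Phase I).** Substituting $w_{i,t+1}=w_t-\delta_{i,t}$ into (2) gives

$$w_{t+1}=\operatorname{Prox}_{\mathcal R}(w_t-\nabla f(w_t)+\xi_t),\qquad \xi_t=\frac1M\sum_ie_{i,t}-\Big(\frac1m+\frac1M\Big)\sum_i\delta_{i,t}.\tag{4}$$

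By definition,

$$e_{i,t+1}=e_{i,t}-\delta_{i,t}+\nabla f_i(w_{t+1})-\nabla f_i(w_t).\tag{5}$$

For $i\in S_t$, optimality in (1) reads

$$e_{i,t}-\delta_{i,t}=\nabla f_i(w_t)-\nabla f_i(w_t-\delta_{i,t}).\tag{6}$$

If $L\le1/2$, a selected client thus has $\|\delta_i\|\le2\|e_i\|$ and $\|e_i-\delta_i\|\le2L\|e_i\|$. Idle clients have $\delta_i=0$. Hence $\|\xi_t\|\le5\sum_i\|e_{i,t}\|$.

**Fact 2 (Structure of the instances).** All gradients, and hence all iterates, have symmetric matrix blocks. Let $H_i$ be the Hessian of $f_i$ with $\epsilon=0$. It preserves the $(z,s)$-space and its orthogonal complement. If $d^s=0$, then

$$(H_id)^z=hQ_id^z,\qquad (H_i^2d)^z=(h^2Q_i^2+\sigma_i^2h^4I)d^z.\tag{7}$$

### A.2 Key lemmas

Under uniform sampling, let $\ell_{i,t}=0$. Under round-robin participation, let $\ell_{i,t}$ be the least $\ell\ge0$ with $i\in S_{t+\ell}$.

**Lemma 1 (Contraction of stale gradients).** *Let $\nu\in\{2,16\}$ and $\mathcal E_t=\sum_i2^{\ell_{i,t}}\|e_{i,t}\|^\nu$. If $L$ is sufficiently small in terms of $M$, then*

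$$\mathbb E_t\mathcal E_{t+1}\le\Big(1-\frac1{4M}\Big)\mathcal E_t+C_0L^\nu\,\mathbb E_t\|d_t\|^\nu,$$

*where $C_0$ depends only on $M$.*

*Proof.* Compare $\mathbb E_t[2^{\ell_{i,t+1}}\|e_{i,t}-\delta_{i,t}\|^\nu]$ with $2^{\ell_{i,t}}\|e_{i,t}\|^\nu$. Under uniform sampling, the factor is at most $1-\frac mM+\frac mM(2L)^\nu$. Under round-robin participation, it is $1/2$ for an idle client and at most $2^{n-1}(2L)^\nu$ for a selected one. Each factor is at most $1-\frac1{2M}$. Now use (5) and $(x+y)^\nu\le(1+\frac1{4M})x^\nu+Cy^\nu$. ∎

For our instances, take $\nu=16$ and set $V_t=\mathcal E_t+\|hu_t\|^{16}$. Let $r_*>0$ be a sufficiently small constant. Call round $t$ *regular* if

$$w_t\in\mathcal M,\qquad 0<r_t\le r_*,\qquad \min_j\partial_jq(b_t)\ge\frac{r_t^2}6,\qquad \|u_t\|+5\sum_i\|e_{i,t}\|\le\frac{hr_t^2}{12}.$$

**Lemma 2 (One regular round).** *If round $t$ is regular, then $w_{t+1}\in\mathcal M$. With $R_t=r_t(\|g_t\|+\|\xi_t\|)$,*

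$$d_t^u=-hu_t+\xi_t^u+O(R_t),\qquad d_t^z=-g_t+\xi_t^z+O(R_t),\qquad d_t^b=O(R_t).\tag{8}$$

*Moreover,*

$$\mathbb E_tV_{t+1}\le(1-h/2)V_t+\|g_t\|^{16}.\tag{9}$$

*Proof.* We drop the index $t$. Since $\|g\|\ge hr^3/2$, we have $r^4=O(R)$. Also $R=O(r^3)$. The $s$-part of the argument in (4) is $\xi^s$, which is thresholded to zero.

Put $\beta_j=h\,\partial_jq(b)$. The $j$-th matrix block of the argument is $W^j+D+\lambda I$, where $D$ is symmetric with coordinates

$$D^u=-hu_j+\xi^{u_j},\qquad D^z=-\epsilon rz_j+\xi^{z_j},\qquad D^b=-\beta_j+\xi^{b_j}.$$

Thus $\|D\|=O(r^2)$. The eigenvalues of $W^j$ are $1+O(r^2)$ and $0$, and it has a unit null vector $v=(-z_j/\sqrt2,1)+O(r^2)$. Perturbing this simple eigenvalue shows that $W^j+D$ has smaller eigenvalue

$$\lambda_-=v^\top Dv+O(r^4)=-\beta_j+\xi^{b_j}+O(R),$$

with unit eigenvector $v'=v+O(r^2)$. Regularity gives $-2\lambda<\lambda_-<0$. Singular value thresholding therefore returns $W^j+D-\lambda_-v'v'^\top$, which is positive semidefinite of rank one.

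The $(u,z,b)$-components of $v'v'^\top$ are $(0,-z_j,1)+O(r^2)$. Also $b_j=z_j^2/2+O(r^4)$, so $(\beta_j+\epsilon r)z_j=g_j+O(r^5)$. This proves (8).

Decrease $r_*$ so that the remainders in (8) have total norm at most $\|g\|+\|\xi\|$. Then

$$\|d\|\le\|hu\|+2\|\xi\|+2\|g\|,\qquad \|hu^+\|\le(1-h)\|hu\|+h(2\|\xi\|+\|g\|).$$

By convexity and Lemma 1, with $C'$ depending only on $M$,

$$\|hu^+\|^{16}\le(1-h)\|hu\|^{16}+C'h(\mathcal E+\|g\|^{16}),$$

$$\mathbb E_t\mathcal E^+\le\Big(1-\frac1{4M}\Big)\mathcal E+C'h^{16}(V+\|g\|^{16}).$$

Their sum gives (9) for small $h$. ∎

**Lemma 3 (Switching the support).** *Suppose $s_t=0$ and $\|w_t-w^*\|\le1$ for all $t$, that $w_t\to w^*$, and that client 1 is selected infinitely often. Let $h$ be small, so that in particular $a=\eta_lh\le1/2$.*

1. *The matrix part of $p_{1,t}$ stays zero, its $s$-part $x$ stays in $[0,2]^2$, $x_1+x_2\to1$, and $\Delta p_{1,t}\to0$.*
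2. *There is $C_*=C_*(a,h)\ge1$ with the following property. Suppose that throughout an interval of rounds $z_1-z_2\ge\upsilon$, where $0<\upsilon\le1$, and that $z$ changes by at most $a\upsilon/2$ between consecutive selections of client 1. After $C_*/\upsilon$ selections in the interval, $x_1=0$ until the interval ends. The same holds with the coordinates exchanged.*

*Proof.* While the matrix part is zero and $x\in[0,2]^2$, the derivatives of $f_1$ in the matrix entries are at most $8h<\mu$ in absolute value. So those entries stay zero, and (3) becomes

$$x_j^+=\max(x_j-ay_j,0),\qquad y_j=x_1+x_2-1+hz_j.\tag{10}$$

This preserves $[0,2]^2$, because $x_j-ay_j\le(1-a)x_j+a(1+h)$.

Put $v=x_1+x_2-1$, and first suppose $z=0$. If $v\le0$, then $v^+=(1-2a)v$. If $v>0$, the larger coordinate decreases by $av$, and the other by an amount in $[0,av]$. For general $z$, it follows that $|v^+|\le(1-a)|v|+2ah\|z\|$. Hence $v\to0$ and $y\to0$, which proves part 1.

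For part 2, clipping in (10) can only increase $x$. From one fusion step to the next,

$$y_1^+\ge y_1-ay_1-ay_2-\frac{ah\upsilon}2\ge(1-2a)y_1+\frac{ah\upsilon}2 .$$

Initially $y_1\ge-2$, so $y_1\ge h\upsilon/8$ at all steps after the first $O(\log(2/\upsilon))$. From then on, $x_1$ falls by at least $ah\upsilon/8$ per step until it reaches zero, where it stays. ∎

By part 1, if each of $x_1,x_2$ vanishes in arbitrarily late rounds, then $p_{1,t}$ switches forever. Indeed, it approaches $\Lambda$ and moves between the two ends with steps tending to zero.

## B Proof of Theorem 1

**Proof sketch.** We remove the stale gradients by a change of variables, as in the Poisson equation method of stochastic approximation (Benveniste et al., 1990). Each $z_j^{-2}$ is then a common linear function of time plus a martingale, up to a controlled error. Heterogeneity forces the difference of the two martingales to accumulate variance linearly. The law of the iterated logarithm then supplies the tilts required by Lemma 3.

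### B.1 Formal proof

**Isolate the martingale.** Let $\rho=m/M$ and $\zeta_{i,t}=\mathbf 1\{i\in S_t\}-\rho$. Equations (5) and (6) give $\delta_i=H_id-\Delta e_i$ and $(I+H_i)\delta_i=(\rho+\zeta_i)e_i$. Therefore

$$\rho e_i=(I+H_i)(H_id-\Delta e_i)-\zeta_ie_i.\tag{11}$$

Substituting into (4),

$$\xi=\sum_i\Big(\frac{H_i}m-\frac IM\Big)(H_id-\Delta e_i)-\frac1m\sum_i\zeta_ie_i .$$

Define

$$A=1-\frac{2(h^2+h^4)}m,\qquad \hat z_t=z_t+\frac1A\sum_i\Big[\Big(\frac{H_i}m-\frac IM\Big)e_{i,t}\Big]^z .$$

In a regular round, (7) and (8) yield

$$A\,\Delta\hat z_t=-g_t-\frac1m\sum_i\zeta_{i,t}e_{i,t}^z+O(R_t).\tag{12}$$

**Keep the trajectory regular.** Let $\kappa=2h/A$. Renumber the rounds to start at $t_0=\lceil1/(\kappa z_1^2)\rceil$, where $z_1$ is the initial value. Then $t_0=\Theta(r_0^{-2})$, and $|z_{j,t_0}^{-2}-\kappa t_0|\le\kappa t_0/4$ for $j=1,2$.

Let $\tau$ be the first $t\ge t_0$ at which one of the following fails:

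$$(2\kappa t)^{-1/2}\le z_{j,t}\le(\kappa t/2)^{-1/2}\quad(j=1,2),\qquad t^{3/2}V_t^{1/16}\le t^{1/8}.\tag{13}$$

Put $\Gamma_t=t^{3/2}V_t^{1/16}\,\mathbf 1\{t\le\tau\}$, so that $\Gamma_{t_0}=0$.

For $t<\tau$, we have $r_t^2=\Theta(1/t)$ and $z_{j,t}^2\ge r_t^2/5$, while $u_t$ and $e_{i,t}$ are $O(t^{-11/8})$. For large $t_0$, induction with Lemma 2 shows that all these rounds are regular. In these rounds,

$$\|d_t\|+\|e_{i,t+1}\|+\|\Delta\hat z_t\|=O\big(t^{-3/2}(1+\Gamma_t)\big),\qquad R_t=O\big(t^{-2}(1+\Gamma_t)\big).\tag{14}$$

Inequality (9), followed by Jensen's inequality, gives for all $t\ge t_0$

$$\mathbb E_t\Gamma_{t+1}^{16}\le(1-h/4)\Gamma_t^{16}+C,\qquad \mathbb E_t\Gamma_{t+1}^2\le(1-h/32)\Gamma_t^2+C.\tag{15}$$

In particular $\mathbb E\Gamma_t^{16}\le C$, so $\mathbb P(\Gamma_t>t^{1/8})\le Ct^{-2}$.

Define the martingale differences

$$X_{j,t}=\mathbf 1\{t<\tau\}\,\frac2{Am}\,z_{j,t}^{-3}\sum_i\zeta_{i,t}e_{i,t}^{z_j}.$$

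They satisfy $|X_{j,t}|\le C\Gamma_t\mathbf 1\{t<\tau\}\le Ct^{1/8}$. For $t<\tau$, Taylor's formula with (12) and (14) gives

$$\Delta(\hat z_{j,t}^{-2})=-2z_{j,t}^{-3}\Delta\hat z_{j,t}+O\big(t^{-1}(1+\Gamma_t)^2\big)=\kappa+X_{j,t}+O\big(t^{-1/2}(1+\Gamma_t)\big).$$

For finite $T\le\tau$, (14) also gives $z_{j,T}>0$ and $z_{j,T}^{-2}-\hat z_{j,T}^{-2}=O(T^{1/8})$. Summing from $t_0$,

$$z_{j,T}^{-2}=\kappa T+(z_{j,t_0}^{-2}-\kappa t_0)+\sum_{t<T}X_{j,t}+O\Big(T^{1/8}+\sum_{t<T}\frac{1+\Gamma_t}{\sqrt t}\Big).\tag{16}$$

The last term is $O(T^{5/8})$. Azuma's inequality gives

$$\mathbb P\Big(\Big|\sum_{t<T}X_{j,t}\Big|>T^{3/4}\Big)\le2e^{-cT^{1/4}}.\tag{17}$$

With probability at least $1-C/t_0$, none of the events in (17) occurs and $\Gamma_t\le t^{1/8}$ for all $t$. In that case (16) shows that (13) cannot fail at a finite $\tau$. Hence $\mathbb P(\tau=\infty)\ge1-Cr_0^2$. On $\{\tau=\infty\}$, part 1 follows from (13) and $\|d_t\|=O(t^{-11/8})$.

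**Sharpen the remainder.** The martingale differences $\Gamma_{t+1}^2-\mathbb E_t\Gamma_{t+1}^2$ have bounded second moments. Their partial sums are therefore $o(T)$ almost surely. Summing the second inequality in (15) gives

$$\sum_{t<T}\Gamma_t^2=O(T)\quad\text{almost surely}.\tag{18}$$

By summation by parts, the last term of (16) is then $O(\sqrt T)$.

Set $X_t=X_{2,t}-X_{1,t}+\zeta_{1,t}\mathbf 1\{t\ge\tau\}$ and $N_T=\sum_{t<T}X_t$. The last summand of $X_t$ only keeps the martingale moving after $\tau$. Almost surely on $\{\tau=\infty\}$, (16), (17) and the Borel–Cantelli lemma give

$$z_{j,T}\sim(\kappa T)^{-1/2},\qquad z_{2,T}^{-2}-z_{1,T}^{-2}=N_T+O(\sqrt T).\tag{19}$$

**Bound the variance from below.** On $\{\tau=\infty\}$ we have $X_t=\sum_i\zeta_{i,t}v_{i,t}$, where

$$v_{i,t}=\frac2{Am}\big(z_{2,t}^{-3}e_{i,t}^{z_2}-z_{1,t}^{-3}e_{i,t}^{z_1}\big).$$

Let $\bar v_t$ be the mean of the $v_{i,t}$. Since $m<M$, the variance formula for sampling without replacement gives

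$$\mathbb E_tX_t^2=\frac{m(M-m)}{M(M-1)}\sum_i(v_{i,t}-\bar v_t)^2\ge c\,(v_{1,t}-v_{2,t})^2 .$$

Put $Y_t=(e_{1,t}-e_{2,t})^{z_2}-(e_{1,t}-e_{2,t})^{z_1}$. By (19),

$$v_{1,t}-v_{2,t}=\frac2{Am}(\kappa t)^{3/2}Y_t+o(1)\,\Gamma_t .$$

Subtract (11) for client 2 from (11) for client 1, and sum over $T\le t<2T$. By (7), the $H_i^2d$ terms cancel in the $z$-component. The $\Delta e_i$ terms telescope to $O(T^{-11/8})$. The martingale terms, stopped at $\tau$, have increments $O(T^{-11/8})$. By Azuma's inequality and Borel–Cantelli, their sums are $O(T^{-3/4})$ almost surely. Thus, for large $T$,

$$\rho\sum_{T\le t<2T}Y_t=2h\sum_{j=1}^2(z_{j,T}-z_{j,2T})+O(T^{-3/4})\ge cT^{-1/2}.$$

Cauchy–Schwarz gives $\sum_{T\le t<2T}t^3Y_t^2\ge cT$. Together with (18), this proves

$$\langle N\rangle_T:=\sum_{t<T}\mathbb E_tX_t^2\ge cT\quad\text{for all large }T,\text{ almost surely}.\tag{20}$$

On $\{\tau<\infty\}$, (20) holds directly from the definition of $X_t$.

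**Find long excursions.** We use the following theorem of Stout (1970). Suppose $\langle N\rangle_T\to\infty$ and

$$|X_{T-1}|\le K_T\big(\langle N\rangle_T/\log\log\langle N\rangle_T\big)^{1/2}$$

for predictable $K_T\to0$, almost surely. Then $\limsup_TN_T/(2\langle N\rangle_T\log\log\langle N\rangle_T)^{1/2}=1$ almost surely.

The hypotheses follow from (20) and $|X_t|\le Ct^{1/8}$. Hence the stopping times

$$T_k=\min\{T\ge\max(k,t_0):\ N_T\ge2k^2\sqrt T\}$$

are almost surely finite.

Given the past at $T_k$, the expectation of $\sum_{T_k\le t<kT_k}X_t^2$ is at most $CkT_k$. If $T_k\ge\tau$, this is immediate. Otherwise, it follows by iterating (15) from $\Gamma_{T_k}^2\le T_k^{1/4}$. Doob's inequality now gives

$$\mathbb P\Big(\max_{T_k\le t\le kT_k}|N_t-N_{T_k}|>k^2\sqrt{T_k}\Big)\le Ck^{-3}.$$

So almost surely, for all large $k$, we have $N_t\ge k^2\sqrt{T_k}$ throughout $[T_k,kT_k]$.

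Now use (19) and the identity $z_1-z_2=(z_2^{-2}-z_1^{-2})\,z_1^2z_2^2/(z_1+z_2)$. Almost surely on $\{\tau=\infty\}$, for large $k$,

$$z_{1,t}-z_{2,t}\ge\upsilon_k:=c\sqrt k/T_k\qquad(T_k\le t\le kT_k).$$

**Switch the support.** Almost surely, client 1 is eventually selected in every interval $[t,t+t^{1/8}]$. Within our window, $z$ therefore changes by $O(T_k^{-5/4})=o(\upsilon_k)$ between selections. By the strong law of large numbers, the client is eventually selected at least $\rho T_k/2>C_*/\upsilon_k$ times in $[T_k,2T_k)$.

Lemma 3 gives $x_1=0$ and $x_2=1+o(1)$ throughout $[2T_k,kT_k]$. The same argument for $-N$ gives such intervals with the coordinates exchanged. Letting $k\to\infty$ proves parts 2 and 3.

**Full participation.** When $m=M$, the proof that $\mathbb P(\tau=\infty)>0$ still applies. The process is deterministic, so $\tau=\infty$.

The isometry $(W^1,W^2,s_1,s_2)\mapsto(W^2,W^1,-s_2,-s_1)$ preserves $f$ and $\mathcal R$. It exchanges $H_1$ with $H_2$ and fixes the other Hessians. It is therefore a symmetry of (4)–(6), after exchanging clients 1 and 2. A start with $z_1=z_2$ keeps $z_{1,t}=z_{2,t}$. Then (10) keeps $x_1=x_2$, and Lemma 3 gives $x\to(1/2,1/2)$. ∎

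## C Proof of Theorem 2

**Proof sketch.** Averaged over one cycle, Phase I moves $z$ by approximately $-g(z)/A$ per round. We compute $A$ exactly. Because the cohorts' reflections do not commute, $A$ is not real, and so $z$ rotates as it shrinks.

### C.1 Formal proof

**Keep the trajectory regular.** We prove by induction that

$$w_t\in\mathcal M,\qquad 0<r_t\le2r_0,\qquad V_t\le(4/h)\|g_t\|^{16}.\tag{21}$$

Under (21), $u_t$ and $e_{i,t}$ are $O(\|g_t\|)=O((hr_t+\epsilon)r_t^2)$. Also $\partial_jq(b_t)\ge r_t^2/2$. So the round is regular when $\epsilon$ and $r_0$ are small.

Lemma 2 gives $\|d_t\|=O(\|g_t\|)$. Hence $r_{t+1}=r_t(1+O(r_t))$ and $\|\Delta g_t\|=O(r_t\|g_t\|)$. By (9),

$$V_{t+1}\le(4/h-1)\|g_t\|^{16}\le(4/h)\|g_{t+1}\|^{16}.$$

It remains to verify $r_t\le2r_0$. Until we do so below, we work up to the first time this bound could fail.

**Reduce to a periodic linear system.** The cubic term has Hessian $O(r_t)$ on the segments involved in (5) and (6). Freeze $g$ at its value at the beginning of a cycle. Up to errors $O(r_t\|g_t\|)$, the vector $d_t^z$ and the $(z,s)$-parts of the $e_{i,t}$ obey

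$$\delta_{i,t}=\mathbf 1\{i\in S_t\}(I+H_i)^{-1}e_{i,t},\qquad d_t=-g+\xi_t^z,\qquad e_{i,t+1}=e_{i,t}-\delta_{i,t}+H_id_t.\tag{22}$$

In (22), $d_t$ lies in the $z$-plane and $\xi_t$ is given by (4).

Over one cycle, (22) maps the stacked vector $\mathbf e$ to $\mathsf P\mathbf e+\mathsf Ng$ and displaces $z$ by $\mathsf U\mathbf e+\mathsf Sg$, for fixed real matrices. At $h=0$, every $e_i$ is reset during the cycle, so $\mathsf P=0$. Thus $I-\mathsf P$ is invertible for small $h$.

For the true iterates, put $\hat z_k=z_{kn}+\mathsf U(I-\mathsf P)^{-1}\mathbf e_{kn}$. Then

$$\Delta\hat z_k=\big(\mathsf S+\mathsf U(I-\mathsf P)^{-1}\mathsf N\big)g_{kn}+O(r_{kn}\|g_{kn}\|).\tag{23}$$

The main term is the displacement per cycle of the unique $n$-periodic solution of (22).

**Compute the periodic solution.** Try $d_t=d+\beta\omega^t\bar d$ with $d,\beta\in\mathbb C$. Its sum over a cycle is $nd$. For $i\in C_k$ and $1\le j\le n$, set

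$$e_{i,k+j}=nH_i^2d+H_i\sum_{l=0}^{j-1}d_{k+l},$$

and extend periodically. At a selection this gives $\delta_i=nH_id$, so the first and third equations of (22) hold. By (4) and (7),

$$\xi_t^z=\Big(nh^2+\frac{2h^4}m\Big)d+\frac hn\sum_{j=1}^n\omega^{t-j}\sum_{l=1}^j\overline{d_{t-l}}-(n+1)h\,\omega^t\bar d .$$

Let $B=1/(1-\bar\omega)=\frac12-\frac{\mathrm i}2\cot(\pi/n)$. Summing geometric series gives

$$\sum_{j=1}^nj\omega^{-j}=n(1-B),\qquad \sum_{j=1}^n\sum_{l=1}^j\omega^{l-j}=nB.$$

Therefore

$$\xi_t^z=\Big(nh^2+\frac{2h^4}m+h\bar\beta B\Big)d-h(n+B)\,\omega^t\bar d .$$

The middle equation of (22) holds with $\beta=-h(n+B)$ and $d=-g/A$, where

$$A=1-nh^2-\frac{2h^4}m+h^2(nB+|B|^2).$$

For small $h$ and $n\ge3$,

$$\operatorname{Re}A>0,\qquad \operatorname{Im}A=-\frac{nh^2}2\cot\frac\pi n<0 .$$

**Derive the spiral.** Put $\psi_k=h|\hat z_k|^2+\epsilon|\hat z_k|$. Since $\hat z_k-z_{kn}=O(\|g_{kn}\|)$, equation (23) becomes

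$$\hat z_{k+1}=\hat z_k\Big(1-\psi_k\big(n/A+O(|\hat z_k|)\big)\Big).$$

For small $r_0$, both $\log|\hat z_k|$ and the lifted argument of $\hat z_k$ decrease by amounts in $[c\psi_k,C\psi_k]$. In particular $|\hat z_k|\le|\hat z_0|=r_0$. During cycle $k$ we have $r_t=|\hat z_k|(1+O(r_0))<2r_0$. This completes the induction (21).

If $\epsilon=0$, then $|\hat z_k|^{-2}$ increases by $\Theta(1)$ per cycle. If $\epsilon>0$, then $|\hat z_k|^{-1}$ increases by $\Theta(h|\hat z_k|+\epsilon)$. These give the stated rates. They also give $\sum_t\|g_t\|<\infty$, and hence finite length.

Since $\log|\hat z_k|\to-\infty$, we have $\sum_k\psi_k=\infty$. The argument therefore tends to $-\infty$, with increments tending to zero. The coordinates $u_t,b_t$ are $O(r_t^2)$, and $s_t=0$. Parts 1 and 2 follow.

**Switch the support.** For infinitely many $k$, the argument of $\hat z_k$ is within $0.1$ of $-\pi/4$ modulo $2\pi$. Take such a large $k$ and put $\upsilon=|\hat z_k|$.

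Both $|z_{kn}-\hat z_k|$ and all later steps $\|d_t\|$ are at most $C\psi_k\upsilon$. Hence $|z_t-\hat z_k|\le\upsilon/4$ during the next $\lfloor c/\psi_k\rfloor$ cycles, where $c>0$ does not depend on $\epsilon$. During these cycles,

$$z_{1,t}-z_{2,t}\ge\sqrt2\,(\cos0.1-1/4)\,\upsilon\ge\upsilon .$$

Client 1 is selected once per cycle. Between its selections, $z$ changes by $O(\psi_k\upsilon)\le a\upsilon/2$. For small $\epsilon$ and large $k$,

$$\frac c{\psi_k}=\frac c{\upsilon(h\upsilon+\epsilon)}\ge\frac{3C_*}{\upsilon}.$$

Lemma 3 forces $x_1=0$. The angle $3\pi/4$ forces $x_2=0$ in the same way. This proves part 3. ∎

## D Proof of Theorem 3

**Proof sketch.** An exponent below $2/3$ makes $\|w_t-w^*\|$ decay like a summable power of $t$. Phase II is then a proximal gradient method with errors small enough for a second KL argument. For sharpness, we compute the exponent of R$_\epsilon$.

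### D.1 Key lemma

The following is a standard form of the rate argument of Attouch and Bolte (2009).

**Lemma 4.** *Let $\vartheta\in(1/2,1)$, $a_k\ge0$ and $\Psi_k\downarrow0$. Suppose $a_k^2\le C(\Psi_k-\Psi_{k+1})$ and $\Psi_{k+1}\le Ca_k^{1/\vartheta}$ for all large $k$. Then $\sum_{j\ge k}a_j=O(k^{-(1-\vartheta)/(2\vartheta-1)})$.*

*Proof.* We may assume $0<\Psi_k\le1$. The hypotheses give $\Psi_k-\Psi_{k+1}\ge c\Psi_{k+1}^{2\vartheta}$. So $\Psi_k^{1-2\vartheta}$ increases by at least a constant per step. This follows from the mean value theorem if $\Psi_k\le2\Psi_{k+1}$, and is immediate otherwise.

Thus $\Psi_k=O(k^{-1/(2\vartheta-1)})$. Cauchy–Schwarz gives $\sum_{k\le j<2k}a_j\le C\sqrt{k\Psi_k}$. Summing over dyadic blocks finishes the proof. ∎

### D.2 Formal proof

**Rate of the GKR.** By increasing $\theta$ if necessary, assume $1/2<\theta<2/3$. Equation (4) gives $-d_t-\nabla f(w_t)+\xi_t\in\partial\mathcal R(w_{t+1})$. For $L\le1/2$, smoothness of $f$ and convexity of $\mathcal R$ yield

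$$F(w_{t+1})\le F(w_t)-\tfrac12\|d_t\|^2+\|\xi_t\|^2,\qquad \operatorname{dist}(0,\partial F(w_{t+1}))\le2\|d_t\|+\|\xi_t\|.$$

Use Lemma 1 with $\nu=2$, and note that $\|\xi_t\|^2\le25M\mathcal E_t$. Set

$$\Psi_t=F(w_t)-F(w^*)+4M(25M+1)\mathcal E_t,\qquad a_t^2=\|d_t\|^2+\mathcal E_t .$$

For $L\le c_M$ we obtain $\Psi_t-\Psi_{t+1}\ge a_t^2/4$. Since $d_t\to0$, Lemma 1 gives $\mathcal E_t\to0$, so $\Psi_t\downarrow0$. The KL inequality and $\mathcal E_{t+1}\le Ca_t^2$ give $\Psi_{t+1}\le Ca_t^{1/\theta}$ for large $t$. By Lemma 4,

$$\|w_t-w^*\|=O(t^{-\alpha}),\qquad \alpha=\frac{1-\theta}{2\theta-1}>1 .$$

**Convergence of the personalized component.** Enumerate the fusion iterates of client $i$ as $p^k$. Step $k$ occurs in a round of order $k$. It is therefore a proximal gradient step for $\phi_i$ with gradient error $O(k^{-\alpha})$.

Put $a_k^2=\|p^{k+1}-p^k\|^2+k^{-2\alpha}$. Since $\eta_l<2/L$, the same proximal inequality gives

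$$\phi_i(p^{k+1})\le\phi_i(p^k)-ca_k^2+C_1k^{-2\alpha},\qquad \operatorname{dist}(0,\partial\phi_i(p^{k+1}))\le Ca_k .$$

For a bounded sequence, it follows that $\phi_i(p^k)$ has a limit $\phi_\infty$ and that $a_k\to0$. Every cluster point is stationary and has value $\phi_\infty$.

A continuous semialgebraic function has a KL exponent below one at every stationary point (Bolte et al., 2007). Cover the compact cluster set by finitely many KL neighborhoods. This gives $\vartheta<1$ such that $\phi_i(p^{k+1})-\phi_\infty\le Ca_k^{1/\vartheta}$ for large $k$. Because $\alpha>1$, we may also require $\vartheta\ge\alpha/(2\alpha-1)$. Then $k^{1-2\alpha}\le a_k^{1/\vartheta}$ for large $k$.

Lemma 4 now applies to

$$\Psi_k=\phi_i(p^k)-\phi_\infty+C_1\sum_{j\ge k}j^{-2\alpha}.$$

Hence $\sum_ka_k<\infty$, which proves part 1.

**Sharpness.** Take R$_\epsilon$ from Theorem 2 with $\epsilon>0$ and $h$ small. It remains to show that $F$ has exponent $2/3$ at $w^*$.

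Testing the nuclear norm against diagonal sign matrices and against rotations gives

$$\|W\|_*\ge|W_{11}|+|W_{22}|,\qquad \|W\|_*^2\ge(\operatorname{tr}W)^2+(W_{12}-W_{21})^2 .$$

Near $w^*$, the negative parts of the $b_j$ and the squared skew parts of the $W^j$ are therefore $O(F)$. By the definition of $F$, so are $\|u\|^2$, $\|s\|$, $(b_1+b_2)^2$ and $r^3$, with constants depending on $\epsilon$. Consequently $\|w-w^*\|\le CF(w)^{1/3}$.

By convexity, $F(w)\le\operatorname{dist}(0,\partial F(w))\,\|w-w^*\|$. Thus

$$F(w)^{2/3}\le C\operatorname{dist}(0,\partial F(w)).$$

Theorem 2 gives a convergent GKR and a bounded personalized component that does not converge. This proves part 2. ∎
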